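# Scheduling with Geometric Machine Conflicts: A Constant-Factor Approximation for Short Blocking Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with machine conflicts (SMC), a job consists of a processing time between two blocking times, and adjacent machines of a conflict graph must never block simultaneously. The goal is to minimize the makespan. Buchem, Kleist and Schmidt genannt Waldschmidt introduced this problem and left geometric conflict graphs and preemption open. We address both questions for intersection graphs of $m$ given balls in a fixed dimension.

Our main result is a polynomial-time constant-factor approximation for non-identical jobs and arbitrary radii, provided that the blocking times are short: no job blocks for more than twice the length of the shortest job. Under the same assumption, preemption without migration improves the makespan by a factor of $O(\log^* m)$, and this bound is attained by disks in the plane.

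For unrestricted jobs, we obtain a constant factor if the radii are equal. For arbitrary radii we obtain the factor $O(\sqrt{\log\Delta})$, where $\Delta\ge2$ bounds the ratio of the longest blocking time to the shortest job.

## 1 Introduction

Machines that stand close together can often run side by side but cannot be loaded or unloaded at the same moment. Loading may require a free area around the machine, a safety distance, or exclusive use of a radio channel within some range. Each machine then has a zone, and two machines interfere when their zones meet.

Buchem, Kleist and Schmidt genannt Waldschmidt [3] modelled such interference by a conflict graph. They showed that general graphs admit no $O(m^{1-\varepsilon})$-approximation unless $\mathrm P=\mathrm{NP}$. Their algorithms require identical jobs, or blocking times so long that jobs on adjacent machines never overlap. They propose geometric graph classes as the first direction for further work, and they also ask about preemption. We treat the situation in which the jobs differ and many adjacent machines must be interleaved.

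**The problem.** An instance of SMC consists of a graph $G=(V,E)$ on $m$ machines and an explicit list $\mathcal J$ of $n$ jobs. Job $j$ has a first blocking time $a_j$, a processing time $p_j$ and a second blocking time $b_j$, all nonnegative rationals. These parts run in this order on one machine, without any pause. A machine runs one job at a time, and blocking intervals on adjacent machines must have disjoint interiors. The minimum makespan is $\mathrm{OPT}$.

We call $q_j=a_j+p_j+b_j>0$ the *system time* of $j$, $\beta_j=a_j+b_j$ its *blocking*, and $\beta_j/q_j$ its *ratio*. Sums over a set $J$ of jobs are written $q(J)$ and $\beta(J)$. The blocking times are *short* if
$$\beta_{\max}\le 2q_{\min}.$$
This holds whenever no blocking time exceeds any processing time, which is the notion used for identical jobs in [3]. It also holds whenever all system times lie within a factor of two. It does not bound the spread of the processing times or of the blocking times.

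In a *preemptive* schedule, every job stays on one machine and keeps the order of its parts, but it may be paused at any moment. A paused job does not block. The minimum makespan of such a schedule is $\mathrm{OPT}_{\rm pmtn}$.

In a *ball graph*, the machines are closed balls in $\mathbb R^d$, and two machines are adjacent if they intersect. The balls are given by rational centers and positive rational radii, and they may coincide. The dimension $d$ is fixed. All hidden constants depend only on $d$, and we make no attempt to keep them small.

### 1.1 Our Contribution and Organization

Our main result is a deterministic polynomial-time $O(1)$-approximation for SMC on ball graphs with short blocking times (Theorem 4.4). Only the value of the constant can be improved. Indeed, $n$ jobs with parameters $(1,0,0)$ have makespan $1$ if there are $n$ independent machines, and makespan at least $2$ otherwise. Distinguishing these cases is NP-hard even for unit disks [6].

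In Section 2, we introduce a linear programming bound and a way to extract non-adjacent clusters of machines. The bound already gives an $O(1)$-approximation for unrestricted jobs when all radii are equal (Theorem 2.4).

With different radii, a large ball can meet many independent small ones, and its blocking intervals fragment the time available to all of them. In Section 3, we control this fragmentation. We combine jobs of nearly equal length into boxes and run each box on machines with nearly equal neighborhoods. For short blocking times, this handles all ratios between $1/K$ and $1/\mathrm{polylog}\,K$ at constant cost. It follows that $\mathrm{OPT}=O(\log^*m)\cdot\mathrm{OPT}_{\rm pmtn}$ on such instances (Theorem 3.6).

In Section 4, we handle the ratios that remain after two such steps. We reduce the graph to small components and the jobs to few types, which completes the main result. As a consequence, unrestricted jobs on ball graphs admit an $O(\sqrt{\log\Delta})$-approximation, where $\Delta=\max\{2,\beta_{\max}/q_{\min}\}$ (Corollary 4.5).

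In Section 5, we construct disk graphs and jobs of equal system time with $\mathrm{OPT}=\Omega(\log^*m)\cdot\mathrm{OPT}_{\rm pmtn}$ (Theorem 5.2). Thus Theorem 3.6 is tight for $d\ge2$, and no lower bound that is also valid for preemptive schedules can certify our constant factor.

### 1.2 Related Work

*Machine conflicts.* The closest work is [3]. It approximates identical jobs and jobs with long blocking times when suitable independent sets are given, and it solves unit jobs on bipartite graphs exactly. If a coloring with boundedly many colors is known, a constant factor is immediate, since one can use the largest color class alone. We know of no earlier constant-factor guarantee for non-identical jobs with short blocking times on disk graphs.

*Common servers and coupled tasks.* A complete conflict graph models parallel machines with a common server, studied by Hall, Potts and Sriskandarajah [7] for loading only. With one machine per job, it models coupled tasks with exact delays, for which Ageev and Kononov [1] give a constant-factor approximation.

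*Dynamic storage allocation.* Placing contiguous intervals subject to an interval conflict graph is possible within a constant factor of the load, see Kierstead [10]. Our boxes are inspired by the boxing technique of Buchsbaum et al. [4]. Our lower bound borrows the fragmentation idea of online storage allocation, due to Robson [16] and, with random deletions, to Luby, Naor and Orda [13]. Turning an online adversary into a geometric graph follows the game-graph approach of Krawczyk and Walczak [11].

*Tools.* The smallest-cube argument in Lemmas 2.5 and 4.2 comes from geometric separator theorems, see Smith and Wormald [17], Chan [5] and Har-Peled [8]. Constraining only the larger neighbors of a ball is a standard device [2, 14]. The levels in Section 3 resemble the geometric grouping of Karmarkar and Karp [9]. We use the rounding theorem of Lenstra, Shmoys and Tardos [12] and the partition theorem of Matoušek [15] as black boxes.

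## 2 Ball Graphs and the Load Bound

We order the balls by radius, breaking ties arbitrarily. Let $N[v]$ consist of $v$ and its neighbors, and let $N^+[v]$ consist of $v$ and its larger neighbors. All cubes are closed and axis-parallel. The cube $cQ$ has the same center as $Q$ and $c$ times its side length.

**Observation 2.1.** *Let $Q$ be a cube of side $\ell$ and let $H\ge1$. The balls of diameter at least $\ell/H$ that meet $Q$ can be covered by $O(H^d)$ cliques. In particular, every set $N^+[v]$ can be covered by $O(1)$ cliques.*

*Proof.* Each such ball contains a ball of diameter $\ell/H$ that meets $Q$. It therefore contains one of the $O(H^d)$ points of $3Q$ on the grid of mesh $\ell/(Hd)$. ∎

**The load bound.** Let $\mathrm{LP}$ be the least $T\ge q_{\max}$ for which there are numbers $y_{vj}\ge0$ such that, for all jobs $j$ and machines $v$,
$$\sum_{u} y_{uj}=1,\qquad \sum_{j'} q_{j'}y_{vj'}\le T,\qquad \sum_{u\in N^+[v]}\sum_{j'}\beta_{j'}y_{uj'}\le T. \tag{1}$$
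The machines of a clique block at disjoint times, so Observation 2.1 gives
$$\mathrm{LP}=O(\mathrm{OPT}_{\rm pmtn})=O(\mathrm{OPT}).$$
Conversely, (1) bounds the blocking on every clique by $T$, because a clique lies in $N^+[v]$ for its smallest member $v$.

Deleting jobs increases neither $\mathrm{LP}$ nor $\mathrm{OPT}$. We may therefore split the jobs into constantly many sets and concatenate their schedules. All schedules in this section are computed in polynomial time.

**Lemma 2.2.** *A set $J\subseteq\mathcal J$ with $q(J)\le K\beta(\mathcal J)$ can be scheduled with makespan at most $(K+1)\mathrm{LP}$.*

*Proof.* Repeatedly select the smallest ball and delete it together with its neighbors. This yields an independent set $I$ such that the sets $N^+[v]$ with $v\in I$ cover $V$. By (1), we have $\beta(\mathcal J)\le|I|\cdot\mathrm{LP}$. List scheduling on $I$ has makespan at most $q(J)/|I|+q_{\max}$. ∎

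The next lemma keeps all blocking intervals disjoint, so it holds for every conflict graph.

**Lemma 2.3.** *Let $J$ be a set of jobs.*

*(i) If each job has its own machine, there are starting times in $[0,4\beta(J)]$ for which no two blocking intervals overlap.*

*(ii) On any $k$ machines, $J$ can be scheduled with makespan $O(\beta(J)+q(J)/k+q_{\max})$.*

*Proof.* An interval of length $\ell$ overlaps a fixed interval of length $\ell'$ for a set of positions of measure at most $\ell+\ell'$. Hence the blocking intervals of a placed job $j'$ exclude starting times of measure at most $2\beta_j+2\beta_{j'}$ for a job $j$. Inserting the jobs by non-increasing blocking, each as early as possible, proves (i).

For (ii), let $T=\beta(J)+q(J)/k+q_{\max}$. Sort the jobs by non-increasing ratio. Fill the machines in turn, each until its total system time reaches $T$. This uses at most $k$ machines and puts at most $2T$ on each.

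Let $x_i$ be the largest ratio on machine $i$. Then $x_1\le1$, and $x_{i+1}T$ is at most the blocking on machine $i$. Thus $\sum_ix_i\le2$. For a job $j$ on machine $i$, put $z_j=x_iq_j\ge\beta_j$, so that $\sum_jz_j\le4T$.

Insert the jobs by non-increasing $z_j$, breaking ties by non-increasing $q_j$. On each machine, the jobs then arrive by non-increasing system time. An earlier job $j'$ excludes measure at most $4z_{j'}$ through its blocking, and at most $2q_{j'}$ more if it is on the same machine. So every job can start by time $20T$. ∎

**Theorem 2.4.** *On ball graphs with equal radii, arbitrary jobs can be scheduled with makespan $O(\mathrm{LP})$ in polynomial time.*

*Proof.* Let the radius be $1$ and take a grid of mesh $1/d$. The balls centered in one grid cell form a clique. Color the cells periodically with $O(1)$ colors such that distinct cliques of one color are non-adjacent.

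Regard each clique $C$ as a single unrelated machine on which job $j$ has size $\beta_j+q_j/|C|$. A solution of (1) gives a fractional assignment in which all sizes and all loads are at most $2\,\mathrm{LP}$. By [12], a fractional assignment with sizes and loads at most $T$ can be rounded in polynomial time to an integral one with loads at most $2T$. Apply Lemma 2.3(ii) in each clique, and run the colors one after another. ∎

**Clusters.** For arbitrary radii, we replace the grid by cubes of varying size. A weight function $w\colon V\to\mathbb Q_{\ge0}$ is *thin* if every clique has weight at most $1$.

**Lemma 2.5.** *There is a constant $\kappa$ with the following property. Given a thin $w$ with $w(V)\ge1$, one can compute in polynomial time sets $X_1,\dots,X_N$ in the support of $w$, called clusters, and cubes $Q_1,\dots,Q_N$ such that $N\ge w(V)/\kappa$ and*

*(i) $1\le w(X_i)\le2$, and every ball of $X_i$ is contained in $Q_i$;*

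*(ii) for $i<i'$, no ball of $X_{i'}$ meets $3Q_i$.*

*In particular, distinct clusters are disjoint and non-adjacent.*

*Proof.* While the remaining balls have weight at least $1$, take a smallest cube $Q$ that contains remaining balls of total weight at least $1$. A minimal subset of these balls with weight at least $1$ is the next cluster. Then delete all balls that meet $3Q$. There are only polynomially many candidates for $Q$, since we may assume that the hyperplanes of all its lower facets and of one upper facet are tangent to balls.

It suffices to show that each round deletes weight $O(1)$. Let $\ell$ be the side of $Q$. The deleted balls of diameter at least $\ell/4$ have weight $O(1)$ by Observation 2.1. Every other deleted ball lies in one of $O(1)$ cubes of side $\ell/2$ with corners on the grid of mesh $\ell/4$. Each of these cubes contains weight less than $1$, by the choice of $Q$. ∎

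**Corollary 2.6.** *Let $\rho>0$ and let $J$ be a set of jobs with ratios at least $\rho$.*

*(i) Let $w$ be thin, with $w(V)\ge1$ and $w(v)\le2\rho$ for all $v$. Then $J$ can be scheduled on the support of $w$ with makespan $O(\beta(J)/w(V)+q_{\max})$.*

*(ii) If all ratios lie in $[\rho,2\rho]$, then $J$ can be scheduled with makespan $O(\mathrm{LP})$.*

*Proof.* For (i), distribute the jobs greedily over the $N$ clusters of Lemma 2.5. Each cluster receives blocking at most $T=\beta(J)/N+q_{\max}$, and hence system time at most $T/\rho$. It has at least $1/(2\rho)$ machines, so Lemma 2.3(ii) gives makespan $O(T)$.

For (ii), take an optimal solution of (1) and put $w(v)=\sum_{j\in J}\beta_jy_{vj}/\mathrm{LP}$. If $w(V)\ge1$, apply (i). Otherwise $\beta(J)<\mathrm{LP}$, and we apply Lemma 2.3(ii) to all $m$ machines. ∎

## 3 Small Blocking Ratios

In this section, we schedule many ratio classes simultaneously.

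**Theorem 3.1.** *Let $G$ be a ball graph and $L\ge2$ an integer. Suppose that all ratios are at least $2^{-L}$ and that $\beta_{\max}\le q_{\min}/(16L^{d+2})$. Then a schedule of makespan $O(\mathrm{LP})$ can be computed in time polynomial in $L$ and the input size. The hidden constant does not depend on $L$.*

The proof occupies Sections 3.1 to 3.3. We scale time so that $\mathrm{LP}=1$, fix an optimal solution $y$ of (1), and put
$$\varepsilon=L^{-(d+2)},\qquad B=\beta_{\max}\le\varepsilon q_{\min}/16\le\varepsilon/16 .$$

### 3.1 Levels and clusters

Let $\Gamma$ be a sufficiently large constant and let $W=\max\{\Gamma,2^{-L}\beta(\mathcal J)\}$. Sort the jobs by non-decreasing ratio. Cut the list into groups $J_0,\dots,J_t$, closing $J_i$ as soon as its blocking reaches $W\Gamma^i$. Then $\beta(J_i)\le2W\Gamma^i$ for all $i$, and $\beta(J_i)\ge W\Gamma^i$ for $i<t$. Since $\beta(\mathcal J)\le2^LW$, we have $t\le L+1$.

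We schedule $J_0$ separately with makespan $O(1)$. If $W=\Gamma$, we apply Lemma 2.3(ii) to all machines. Otherwise $q(J_0)\le2^L\cdot2W=2\beta(\mathcal J)$, and we apply Lemma 2.2.

Every other group uses the capacity that $y$ reserves for the preceding group. For each *level* $i\in\{0,\dots,t-1\}$, let $\rho_i$ be the largest ratio in $J_i$ and put
$$w_i(v)=\sum_{j\in J_i}\beta_jy_{vj}.$$
Then $\rho_i\le\varepsilon/16$, and all jobs of $J_{i+1}$ have ratio at least $\rho_i$. By (1), every machine $v$ satisfies
$$\sum_iw_i(N^+[v])\le1\qquad\text{and}\qquad\sum_i\frac{w_i(v)}{\rho_i}\le1. \tag{2}$$
In particular, each $w_i$ is thin. Write $w_{<i}=\sum_{k<i}w_k$ and $N_i=\lceil W\Gamma^{i-1}\rceil\le2W\Gamma^{i-1}$.

**Lemma 3.2.** *For each level $i$, one can compute $N_i$ disjoint clusters of $w_i$-weight between $1$ and $2$ such that every machine $v$ in a cluster of level $i$ satisfies the following.*

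*(i) For each $k\le i$, the set $N[v]$ intersects at most one cluster of level $k$.*

*(ii) $w_{<i}(N[v])\le2$.*

*Proof.* We treat the levels in increasing order. At level $i$, we disregard two kinds of machines.

First, we disregard $v$ if it meets the cube of a lower-level cluster whose side is at most the diameter of $v$. There are at most $4W\Gamma^{i-2}$ lower-level cubes. By Observation 2.1, these machines have $w_i$-weight $O(W\Gamma^{i-2})$.

Second, we disregard $v$ if it violates (ii). By (2), the smaller neighbors of such a machine have $w_{<i}$-weight more than $1$. Hence these machines have $w_i$-weight at most
$$\sum_vw_i(v)\sum_{u:\,v\in N^+[u]}w_{<i}(u)=\sum_uw_{<i}(u)\,w_i(N^+[u])\le w_{<i}(V)\le4W\Gamma^{i-1}.$$

For large $\Gamma$, weight at least $W\Gamma^i/2\ge\kappa N_i$ remains. We apply Lemma 2.5 to it and keep the first $N_i$ clusters.

Property (i) holds for $k=i$ because these clusters are non-adjacent. For $k<i$, let $Q$ be the cube of the first cluster of level $k$ that $N[v]$ intersects. The ball $v$ meets $Q$ and was not disregarded, so its diameter is less than the side of $Q$. Thus $v\subseteq3Q$, and $v$ meets no ball in a later cluster of level $k$. ∎

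### 3.2 Cells

Next, we divide each cluster into cells such that any neighborhood splits only few of them.

**Theorem 3.3 (Matoušek [15]).** *Fix $D\ge2$. Given $N$ points in $\mathbb R^D$ and an integer $2\le s<N$, one can compute in polynomial time a partition into classes of size in $[s,2s)$ with the following property. For every hyperplane, only $O((N/s)^{1-1/D})$ classes have points strictly on both sides of it.*

**Lemma 3.4.** *For every cluster $X$ of level $i$, one can compute between $1/(4\varepsilon)$ and $2/\varepsilon$ nonnegative functions $f$ on $X$, called cells, such that $\sum_ff\le w_i$ and each has total weight $f(X)\ge\varepsilon$. Moreover, for every $v\in V$, the number of these cells whose support intersects $N[v]$ is at most*
$$\frac{w_i(N[v])}{\varepsilon}+O\Big(\frac1{\varepsilon L}\Big).$$

*Proof.* Map the ball with center $c$ and radius $r$ to the point $(c,r,|c|^2-r^2)\in\mathbb R^{d+2}$. This ball meets the ball with center $c'$ and radius $r'$ if and only if
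$$(|c|^2-r^2)-2\langle c,c'\rangle-2rr'\le r'^2-|c'|^2 .$$
So every set $N[v]$ is cut out by a halfspace. Shift these $m$ halfspaces slightly so that no point lies on a boundary.

Let $M=2m/\varepsilon$. Replace each $u\in X$ by $\lfloor Mw_i(u)\rfloor$ distinct points, so close to its image that they lie in the same halfspaces. This gives between $M/2$ and $2M$ points. Apply Theorem 3.3 with $s=\varepsilon M$. Each class defines a cell $f$, where $f(u)$ is the number of copies of $u$ in the class divided by $M$.

At most $w_i(N[v])/\varepsilon$ classes lie entirely in the halfspace of $v$. The number of classes with points on both sides is $O(\varepsilon^{-1+1/(d+2)})=O(1/(\varepsilon L))$. ∎

We say that $v$ *sees* a cell if $N[v]$ intersects its support.

**Lemma 3.5.**

*(i) A machine in a cluster of level $i$ sees $O(1/\varepsilon)$ cells of levels $0,\dots,i$.*

*(ii) Each cell of level $i$ can be given $M_i=\lfloor\varepsilon/\rho_i\rfloor\ge\varepsilon/(2\rho_i)$ machines from its support such that, over all levels, no machine is given to two cells.*

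*Proof.* For (i), the machine $v$ sees at most $2/\varepsilon$ cells of its own level. On each of the at most $L$ lower levels, it sees cells of only one cluster. By Lemma 3.4, their total number is at most $w_{<i}(N[v])/\varepsilon+L\cdot O(1/(\varepsilon L))=O(1/\varepsilon)$.

For (ii), assign the fraction $f(u)/\rho_i$ of machine $u$ to the cell $f$ of level $i$. By (2), each machine is used at most once in total. Each cell of level $i$ receives at least $\varepsilon/\rho_i$. The integrality of bipartite flows gives the required assignment. ∎

### 3.3 Boxes

Fix a level $i$, and group the jobs of $J_{i+1}$ by the value $g=\lfloor q_j/B\rfloor$. Note that $16/\varepsilon\le g\le1/B$. Cut each group into *boxes* of blocking at most $2B$, all but one of which have blocking at least $B$. The number of boxes is at most
$$\frac{\beta(J_{i+1})+1}{B}=O(N_i/B).$$
Distribute them evenly over the at least $N_i/(4\varepsilon)$ cells of level $i$. Since $B\le\varepsilon$, each cell receives $O(\varepsilon/B)$ boxes.

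Consider a box with value $g$. By Lemma 2.3(i), its jobs can be given offsets in $[0,8B]$ such that their blocking intervals are disjoint. The jobs then lie in $[0,\ell]$, where $\ell=(g+9)B$ is the *length* of the box. All their blocking intervals lie in the two *windows* $[0,10B]$ and $[\ell-10B,\ell]$.

To place a box, we choose a starting time and reserve one machine of its cell per job, for the whole length of the box. Each job has blocking at least $\rho_igB$, so the box needs at most
$$\frac2{\rho_ig}\le\frac{\varepsilon}{8\rho_i}\le\frac{M_i}2$$
machines. As $\ell\le2gB$, it reserves machine time at most $4B/\rho_i$. All boxes of one cell therefore reserve machine time $O(\varepsilon/\rho_i)=O(M_i)$.

*Proof of Theorem 3.1.* We treat the cells by increasing level, and the boxes of one cell by non-increasing length. Consider the current box and a machine $v$ of its cell. A starting time is *bad for $v$* if

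1. a window of the box overlaps a window of an already placed box of a cell that $v$ sees, or
2. the box overlaps an existing reservation on $v$.

By Lemma 3.5(i), the first condition involves $O(1/\varepsilon)\cdot O(\varepsilon/B)=O(1/B)$ boxes. Each excludes measure at most $80B$, so they exclude measure $O(1)$ in total.

The earlier reservations on $v$ are at least as long as the current box. So the second condition excludes at most twice the time already reserved on $v$. This is $O(1)$ on average over the machines of the cell.

Thus the average measure of the bad times is at most a constant $c$. Some time in $[0,2c]$ is then bad for at most half of the machines. We start the box at the earliest such time, on machines for which this time is not bad. The time is $0$ or an endpoint of an excluded interval, so it can be found in polynomial time.

To check feasibility, consider two jobs on adjacent machines $u$ and $v$. If they are in the same box, their offsets separate their blocking intervals. Otherwise, suppose that the job on $v$ was placed later. Then $v$ sees the cell of $u$, so the windows of the two boxes do not overlap. Finally, every job ends by time $2c+8B+1=O(1)$. ∎

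### 3.4 Short blocking times

For an integer $K\ge4$, let $\varphi(K)=\big(32\lceil\log_2K\rceil^{d+2}\big)^2$. Put $K_0=\max\{m,4\}$ and $K_{i+1}=\varphi(K_i)$.

**Theorem 3.6.** *Consider a ball graph and jobs with short blocking times. For $0\le i\le m$, the jobs of ratio less than $1/K_i$ can be scheduled in polynomial time with makespan $O(i+1)\cdot\mathrm{LP}$. Moreover,*
$$\mathrm{OPT}=O(\log^*m)\cdot\mathrm{OPT}_{\rm pmtn}.$$

*Proof.* The jobs of ratio less than $1/K_0$ have total blocking at most $q(\mathcal J)/m\le\mathrm{LP}$. We schedule them by Lemma 2.3(ii) on all machines.

It remains to schedule the jobs with ratios in $[1/K,1/\varphi(K))$ with makespan $O(\mathrm{LP})$. Scale time so that $q_{\min}=1$, and hence $\beta_{\max}\le2$. Let $L=\lceil\log_2K\rceil$. The jobs with $\beta_j\le\varphi(K)^{-1/2}$ satisfy the assumptions of Theorem 3.1. So do the other jobs, because they have $\beta_j\le2$ and $q_j>\varphi(K)^{1/2}=32L^{d+2}$.

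For the last statement, note that $K_i=O(1)$ for some $i=O(\log^*m)$. Lemma 2.2 handles the jobs that remain at this point. ∎

## 4 Large Blocking Ratios

We now compare with $\mathrm{OPT}$ directly.

**Theorem 4.1.** *Let $K\ge2$ be an integer. Consider a ball graph and jobs with short blocking times whose ratios are at least $1/K$. A schedule of makespan $O(\mathrm{OPT})$ can be computed in time $2^{K^{O(1)}}$ times a polynomial in the input size. The approximation factor does not depend on $K$.*

### 4.1 Small components

**Lemma 4.2.** *In polynomial time, one can compute a set $U\subseteq V$ and a proper $K$-coloring of $G[U]$ such that every component of $G[U]$ has $K^{O(1)}$ machines. Moreover, for jobs with ratios at least $1/K$, the optimal makespan on $G[U]$ is $O(\mathrm{OPT})$.*

*Proof.* Scan the balls from smallest to largest, and put a ball into $U_0$ if fewer than $K$ of its neighbors are already there. This also yields a proper $K$-coloring of $G[U_0]$.

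Suppose that $U_0\ne V$, so that $|U_0|\ge K$. Let $I\subseteq V\setminus U_0$ be independent. Each member of $I$ lies in $N^+[u]$ for at least $K$ balls $u\in U_0$, and each $N^+[u]$ contains $O(1)$ members of $I$. Hence $|I|=O(|U_0|/K)$.

The machines that block at a given time are independent. So the jobs that an optimal schedule runs outside $U_0$ have total blocking $O(\mathrm{OPT}\cdot|U_0|/K)$. The constant weight $1/K$ on $U_0$ is thin, and Corollary 2.6(i) schedules these jobs on $U_0$ with makespan $O(\mathrm{OPT})$. Restricting the graph to $U_0$ therefore costs a constant factor.

We now cut $U_0$ into pieces. Let $H=cK$ for a large integer constant $c$, and let $s=H^{d+1}K$. While at least $s$ balls remain, take a smallest cube $Q$ containing at least $s$ of them, and let $\ell$ be its side. Consider the boundaries of the cubes $(1+2i/H)Q$ for $i=1,\dots,H$.

Among the remaining balls that meet $3Q$, only $O(H^dK)=O(s/H)$ have diameter at least $\ell/H$, by Observation 2.1. As in Lemma 2.5, there are $O(s)$ others, and each of them meets at most one boundary. So some boundary meets $O(s/H)$ balls, which is at most $s/K$ for large $c$.

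Discard these balls, and remove the balls inside this boundary as the next piece. It has between $s$ and $O(s)$ balls. The fewer than $s$ balls left at the end form the last piece.

Let $U$ be the union of the pieces, which are pairwise non-adjacent. At most $|U|/K$ machines were discarded, and the largest color class of $U$ has at least this size. It can take over their jobs in a second phase, which at most doubles the makespan. ∎

### 4.2 Few job types

Rounding the parameters requires care, because a job cannot wait between its parts. An arbitrarily small change may destroy a schedule in which intervals touch. We first create room between the intervals.

Scale time so that $q_{\min}=1$. Then $1/K\le\beta_j\le2$ and $1\le q_j\le2K$. Lemma 2.2 handles the jobs with $p_j<\beta_j$. By splitting the other jobs into two sets and reversing time for one of them, we may assume $a_j\ge b_j$. Hence
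$$a_j,\ p_j\ge\frac1{2K}.$$
Let $\theta=1/(12K^2)$. After one more split, all jobs are of the same one of three *kinds*:
$$\text{(A)}\ \ b_j=0,\qquad\text{(B)}\ \ b_j\ge\theta,\qquad\text{(C)}\ \ 0<b_j<\theta .$$

**Loose schedules.** A schedule is *loose* if any two jobs on one machine are at distance at least $\theta/2$, and the same holds for any two blocking intervals of positive length on adjacent machines.

**Lemma 4.3.** *Consider a schedule on $G[U]$ for jobs of one kind. There is a random loose schedule, obtained by deleting some jobs and delaying the others by less than $1$, in which every job survives with probability at least $2^{-25}$.*

*Proof.* Call the endpoints of the first blocking interval of a job its *marks* $1$ and $2$, and those of the second interval its marks $3$ and $4$. We use marks $1,2$ for kind (A), all four marks for kind (B), and marks $1,2,3$ for kind (C). Let $\sigma=\theta/3$ for kind (B) and $\sigma=1/(6K)$ otherwise. The used marks of one job are at least $3\sigma$ apart.

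Cut the time axis into half-open slots of length $\sigma$, and label them independently and uniformly from $\{1,2,3,4\}$. Delete a job unless, for each of its used marks $i$, the slot containing the mark and both neighboring slots have label $i$. Independently, choose a random parity, and on each machine delete the jobs whose position in the original order has this parity.

Every job survives with probability at least $4^{-12}/2=2^{-25}$. Surviving jobs on one machine are at distance at least $1$. Used marks of surviving jobs that have different numbers are more than $2\sigma$ apart.

Consider two surviving blocking intervals of positive length on adjacent machines. For kinds (A) and (B), the earlier one ends in an even mark and the later one starts in an odd mark. Their distance exceeds $2\sigma\ge\theta/2$, as required.

For kind (C), the distance exceeds $2\sigma-\theta$ unless both are second blocking intervals. Here we delay each job on a machine of color $k\in\{0,\dots,K-1\}$ by less than $\sigma$, so that its second blocking interval starts at a time congruent to $k\sigma/K$ modulo $\sigma$. Since $\sigma/K=2\theta$, second blocking intervals on adjacent machines are now more than $\theta$ apart. All other relevant distances remain at least $\sigma-\theta\ge\theta$. ∎

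**Types and configurations.** Let $\delta=\theta/16$. The *type* of job $j$ is $(\lfloor a_j/\delta\rfloor,\lfloor p_j/\delta\rfloor,\lfloor b_j/\delta\rfloor)$. At most $K^{O(1)}$ types occur.

A *configuration* of a component $C$ of $G[U]$ is a set of triples. Each triple consists of a machine of $C$, an occurring type, and a starting time in $\delta\mathbb Z\cap[0,2q_{\max}]$. We require that the set yields a feasible schedule whichever jobs of the given types are substituted, with repetitions allowed.

This requirement concerns only pairs of triples, so it can be tested in polynomial time. A configuration has $K^{O(1)}$ triples and makespan at most $3q_{\max}$. Each component has $2^{K^{O(1)}}$ configurations.

*Proof of Theorem 4.1.* Let $n_\tau$ be the number of jobs of type $\tau$, and let $n_\tau(\gamma)$ be the number of triples of type $\tau$ in a configuration $\gamma$. For a positive integer $Z$, consider the system
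$$\sum_\gamma z_{C\gamma}=Z\ \ \text{for all }C,\qquad\sum_{C,\gamma}n_\tau(\gamma)\,z_{C\gamma}\ge n_\tau\ \ \text{for all }\tau,\qquad z\ge0. \tag{3}$$

Let $T=O(\mathrm{OPT})$ be the optimal makespan on $G[U]$, and let $R=\lceil T/q_{\max}\rceil$. We claim that (3) is feasible for $Z=2^{25}R$.

Divide the jobs of an optimal schedule, by starting time, into $R$ rounds of length $q_{\max}$, and apply Lemma 4.3. Measure the new starting times from the beginning of their rounds, and round them down to multiples of $\delta$. Together with any substitution of jobs of the same type, this moves every endpoint by less than $4\delta=\theta/4$. As the schedule was loose, each round induces a configuration on each component. Let $z_{C\gamma}$ be $2^{25}$ times the expected number of rounds that induce $\gamma$ on $C$. This solves (3).

The algorithm finds the least feasible $Z$, which is at most $n$, and a basic solution. Then $Zq_{\max}=O(T)$. The number of nonzero variables is at most the number of components plus the number of types. Every component has a nonzero variable, and if it has only one, that variable is integral. So the number of fractional variables is at most twice the number of types.

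Round all variables down, and run the chosen configurations of each component one after another. This takes time at most $3Zq_{\max}$ and accommodates all but at most $F=K^{O(1)}$ jobs.

If $Z|U|/K\ge F$, the largest color class of $U$ finishes these jobs in additional time $Zq_{\max}$. Otherwise $Z|U|=K^{O(1)}$, and (3) implies $n=K^{O(1)}$. In this case we solve the instance on $G[U]$ exactly. We enumerate the assignment of jobs to machines and, for every pair of intervals that must not overlap, their order. Each of the $2^{K^{O(1)}}$ choices leaves a linear program in the starting times. ∎

### 4.3 The approximation algorithm

**Theorem 4.4.** *For every fixed $d$, SMC with short blocking times on intersection graphs of given balls in $\mathbb R^d$ has a deterministic polynomial-time $O(1)$-approximation.*

*Proof.* Theorem 3.6 schedules the jobs of ratio less than $1/K_2$ with makespan $O(\mathrm{LP})$. Theorem 4.1 with $K=K_2$ schedules the other jobs with makespan $O(\mathrm{OPT})$. Since $K_2=O((\log\log m)^{2d+4})$, the factor $2^{K_2^{O(1)}}$ is polynomial in $m$. ∎

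**Corollary 4.5.** *For arbitrary jobs on ball graphs, SMC has a polynomial-time $O(\sqrt{\log\Delta})$-approximation, where $\Delta=\max\{2,\beta_{\max}/q_{\min}\}$.*

*Proof.* Scale time so that $q_{\min}=1$. Let $k=\lceil\sqrt{\log_2\Delta}\,\rceil$ and $K=2^k$. The jobs of ratio at least $1/K$ form $k$ sets to which Corollary 2.6(ii) applies.

Split the other jobs into those with $\beta_j\le1$ and, for $i=1,\dots,k$, those with $K^{i-1}<\beta_j\le K^i$. The first set has short blocking times. So does each of the others, because its jobs satisfy $q_j>K\beta_j>K^i$. Apply Theorem 4.4 to these $k+1$ sets. ∎

## 5 The Power of Preemption

In this section, we show that the bound of Theorem 3.6 is attained in the plane. The construction uses rooted trees in which some children are *marked*. A node $x$ *marks* a proper descendant $y$ if the child of $x$ on the path to $y$ is marked.

**Lemma 5.1.** *Every finite rooted tree with marked children can be represented by disks for its inner nodes and distinct points for its leaves such that the following holds.*

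*(i) Two disks meet if and only if one node is an ancestor of the other.*

*(ii) The point of a leaf $y$ lies in the interior of the disk of $x$ if $x$ marks $y$, and outside this disk otherwise.*

*Proof.* We prove by induction that, for every $\delta\in(0,1]$, there is such a representation with two further properties. All points are within distance $\delta$ of the horizontal axis, and every disk contains a point with ordinate at least $1$. A single leaf is represented by the origin.

For a larger tree, take representations of the subtrees of the root for $\delta/8$, and scale them by $2$. Place them in disjoint vertical strips. Move the subtrees of marked children up by $\delta/2$, and the others down by $\delta/2$. The points of the former now lie strictly above the axis, and those of the latter strictly below it. Both further properties hold.

For the root, take a disk of radius at least $1$ that touches the axis from above at the origin. If it is large enough, its interior contains all leaf points above the axis and a point of every other disk. ∎

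**Theorem 5.2.** *For arbitrarily large $m$, there are disk graphs on $m$ machines and jobs of system time $1$ such that $\mathrm{OPT}_{\rm pmtn}\le7$ and $\mathrm{OPT}=\Omega(\log^*m)$.*

*Proof.* Fix an integer $h\ge2$.

**The graph.** We use a tree whose nodes have heights $1,\dots,L$, with the root at height $L$. The heights are divided into $h$ consecutive *phases*, numbered from the bottom. Phase $s$ has $D_s$ heights, and we write $D(k)=D_s$ for each height $k$ in it. Starting from $D_1=c_0=1$, define
$$f_k=16hD(k),\qquad c_k=16hf_kc_{k-1},\qquad\lambda_k=\frac1{D(k)c_k}.$$
For $s\ge2$, let $D_s=100h^3/\lambda_k$, where $k$ is the top height of phase $s-1$. Then $D(k)$ is non-decreasing and $\lambda_k$ is decreasing.

A node of height $k\ge2$ has $f_k$ children, of which $f_k/h$ are marked. A node *dominates* a proper descendant if both are in the same phase or if it marks that descendant.

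There are disks for the nodes such that two of them meet exactly if one node dominates the other. To see this, apply Lemma 5.1 to the top phase, using the highest nodes of the next phase as leaves. Then place at each leaf point a sufficiently small copy of the recursively constructed representation of its subtree. A node of phase $1$ is a single disk.

Each node of height $k$ contributes $c_k$ copies of its disk as machines. Let $\nu_k$ be the number of nodes of height $k$, and let $n_k=\nu_kc_k$. Then $n_{k-1}=n_k/(16h)$, so $m\le2c_L$. At the top height $k$ of phase $s$, we have $c_k\le(256h^2D_s)^{hD_s}$. It follows that $D_2=h^{O(1)}$, that $D_{s+1}\le2^{D_s^{O(1)}}$ for $s\ge2$, and that $m\le2^{D_h^{O(1)}}$. Hence $\log^*m=O(h)$.

**The jobs.** Give each node of height $k$ the weight $1/D(k)$. A node is *good* if the ancestors that mark it have total weight at most $2$. A root-to-leaf path has weight $h$, and each ancestor marks a uniformly random node of a given height with probability $1/h$. By Markov's inequality, at least half of the nodes of each height are good.

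For each machine of a good node of height $k$, create one job of *class $k$* with parameters $(\lambda_k,1-2\lambda_k,\lambda_k)$.

**A preemptive schedule.** Run each job on the machine for which it was created. The first blocking times on a good node sum to its weight. A good node and the nodes dominating it have total weight at most $3$. Going down the tree, we can therefore give each first blocking time a part of $[0,3]$ that no previously treated neighbor uses. We run the processing times in $[3,4]$ and repeat the blocking pattern in $[4,7]$.

**Non-preemptive schedules.** Consider a schedule of makespan $T\le h$. We show that $T\ge(h-1)/20$, which proves the theorem.

*Claim 1. At least $n_k/4$ jobs of class $k$ run at height $k$.*

There are at least $n_k/2$ jobs of class $k$. At most $n_k/(8h)$ machines have smaller height, and each runs at most $h$ jobs. If $k<L$, at most $2\nu_k/f_{k+1}\le\nu_k/(8hD(k))$ nodes have greater height. The machines of one node form a clique, so they run at most $h/\lambda_k=hD(k)c_k$ jobs of class $k$. Thus the smaller and the greater heights each take at most $n_k/8$ jobs of class $k$. This proves Claim 1.

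Choose a path $x_L,\dots,x_1$ from the root by moving to a uniformly random child in each step. Let $A_k$ be the union of the open middle thirds of the first blocking intervals of the class-$k$ jobs on $x_k$. Within a phase, the sets $A_k$ are pairwise disjoint. By Claim 1, and since each machine runs at most $h$ jobs, their measures satisfy
$$\mathbb E|A_k|\ge\frac1{12D(k)}\qquad\text{and}\qquad|A_k|\le\frac h{D(k)}. \tag{4}$$

Fix a phase $s\ge2$, and let $\lambda$ be the value of $\lambda_k$ at the top of phase $s-1$. Cut $[0,h]$ into $3h/\lambda$ slots of length $\lambda/3$. A slot is *hit* if it meets $A_k$ for some height $k$ of phase $s$ for which $x_{k-1}$ is a marked child. Let $Y_s$ be the set of points in hit slots that lie in some $A_k$ of phase $s$.

*Claim 2. The sets $Y_2,\dots,Y_h$ are pairwise disjoint.*

Suppose that a slot is hit through $A_k$ and also meets $A_{k'}$ for a height $k'$ in a lower phase. Since $\lambda\le\lambda_{k'}$, the slot lies in the interior of a blocking interval on $x_{k'}$. It also contains an interior point of a blocking interval on $x_k$. But $x_k$ dominates $x_{k'}$, a contradiction. This proves Claim 2.

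*Claim 3. For every $s\ge2$, we have $\mathbb E|Y_s|\ge1/20$.*

Fix a slot and reveal the path from the top. The set $A_k$ is determined by $x_k$. Whenever a set $A_k$ of phase $s$ meets the slot, the next step hits the slot with probability $1/h$. So the expected number of such sets, up to the first hit or the end of the phase, is at most $h$. By (4), the expected measure lost because this slot is not hit is at most $h^2/D_s$. Summing over the slots gives
$$\mathbb E|Y_s|\ge\frac1{12}-\frac{3h}{\lambda}\cdot\frac{h^2}{D_s}=\frac1{12}-\frac3{100}>\frac1{20}.$$
This proves Claim 3.

All sets $Y_s$ lie in $[0,T]$. By Claims 2 and 3, we obtain $T\ge(h-1)/20=\Omega(\log^*m)$. ∎

## 6 Conclusion

On ball graphs of fixed dimension, SMC has a constant-factor approximation if the blocking times are short or if the radii are equal. For short blocking times and $d\ge2$, the worst-case gain from preemption without migration is $\Theta(\log^*m)$.

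We have not obtained a constant factor when both the jobs and the radii are unrestricted. Our boxes must leave gaps for the longest blocking interval, which fails when entire jobs are much shorter than that interval. It would be interesting to know whether the factor in Corollary 4.5 can be made constant, and to find the best constant in Theorem 4.4.
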